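\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{fact}[thm]{Fact}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}

\newcommand{\EL}{\ensuremath{\mathcal{EL}}}
\newcommand{\ELneg}{\ensuremath{\mathcal{EL}^{(\neg)}}}
\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\SEL}{\ensuremath{\mathcal{SEL}}}
\newcommand{\ExpTime}{\textnormal{\textsc{ExpTime}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Ont}{\mathcal{O}}
\newcommand{\Ohalf}{\Ont_{\mathit{half}}}
\newcommand{\Oneg}{\Ont_{\mathit{neg}}}
\newcommand{\Ored}{\Ont_{\mathit{red}}}
\newcommand{\Yes}{\mathrm{Yes}}
\newcommand{\No}{\mathrm{No}}
\newcommand{\cond}[4]{(#1 \mid #2)[#3,#4]}

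\title{A short proof that Statistical \EL{} is \ExpTime-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Bednarczyk's theorem that consistency of Statistical \EL{} ontologies, interpreted over finite domains, is \ExpTime-complete.
The new part is the lower bound: the domain is split into two halves once, and negation is then defined by ordinary \EL{} inclusions with fresh roles.
As a result, hardness already holds for classical \EL{} ontologies extended with three fixed conditionals, which use only the numbers $0$ and $0.5$.
\end{abstract}

\section{Introduction}

Statistical \EL, due to Pe\~naloza and Potyka~\cite{PP17}, extends the description logic \EL{} with statements about proportions in a finite population.
They proved its consistency problem NP-hard, using the observation that two disjoint concepts, each holding half of the domain, are complements of one another.
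Membership in \ExpTime{} follows from work of Baader and Ecke~\cite{BE17} (see also Lutz and Schr\"oder~\cite{LS10}), and Bednarczyk~\cite{Bed21} supplied the matching lower bound.

The task in the lower bound is to simulate negation.
This would be immediate if one could state that two probabilities add up to~$1$, as Finger remarks~\cite[Section~3.1]{Fin19}, but the syntax of Statistical \EL{} has no sums.
Bednarczyk instead applies the halving trick to every concept name.
Since a concept need not hold in exactly half of a model, he pads the model with dummy elements that balance the counts.
These elements may violate the ontology, so all concepts are relativised to the real elements by a recursive translation, which is justified by an inductive agreement lemma.

In this note we halve the domain only once, and let each element choose between a concept and its complement by sending an edge into one of the halves.
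The concepts of the input can then have any size, so the balancing, the relativisation and the agreement lemma are no longer needed.
The number of conditionals other than inclusions also drops from linear to three.

The ingredients have precedents.
The halving trick comes from~\cite[Theorem~15]{PP17}, while the source problem and the idea of doubling a model are as in~\cite{Bed21}.
Placing a forced choice behind a fresh role is a familiar way to prove hardness for extensions of \EL~\cite{BBL05}; see~\cite{GJLS11} for related results on subjective probabilities.
Our contribution is to let one pair of halves serve all the choices.
To keep the note self-contained we also prove the upper bound, by the known method.

\section{Preliminaries}

\EL{} \emph{concepts} are given by the grammar
\[
  C,D \;::=\; \top \;\mid\; A \;\mid\; C \sqcap D \;\mid\; \exists r.C,
\]
where $A$ ranges over \emph{concept names} and $r$ over \emph{role names}.
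An \emph{interpretation} $\I$ has a \emph{finite} non-empty domain $\Delta^\I$, and assigns a set $A^\I \subseteq \Delta^\I$ to each concept name and a relation $r^\I \subseteq \Delta^\I \times \Delta^\I$ to each role name.
We put
\[
  \top^\I = \Delta^\I, \qquad
  (C \sqcap D)^\I = C^\I \cap D^\I, \qquad
  (\exists r.C)^\I = \{ d \mid (d,e) \in r^\I \text{ for some } e \in C^\I \}.
\]
A \emph{general concept inclusion} (GCI) $C \sqsubseteq D$ holds in $\I$ if $C^\I \subseteq D^\I$.
An \emph{ontology} $\Ont$ is a finite set of GCIs.
If all of them hold in $\I$, we call $\I$ a \emph{model} of $\Ont$ and write $\I \models \Ont$.
Ontologies that have a model are \emph{consistent}.

\subsection{\texorpdfstring{\EL}{EL} with atomic negation}

Allowing concepts $\neg C$, with $(\neg C)^\I = \Delta^\I \setminus C^\I$, gives the logic \ALC.
In its fragment \ELneg{} only concept names may be negated.
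Our lower bound rests on one classical result: it is \ExpTime-hard to decide whether a given \ALC{} concept is non-empty in some model of a given \ALC{} ontology~\cite[Section~5.1]{BHLS17}, and the answer is the same for finite and for arbitrary domains~\cite[Corollary~3.17]{BHLS17}.
We use it in the following form.

\begin{proposition}[cf.\ {\cite[Theorem~6]{BBL05}}]\label{prop:source}
Deciding consistency of \ELneg{} ontologies is \ExpTime-hard.
\end{proposition}
\begin{proof}
A concept $C$ is non-empty in some model of an \ALC{} ontology iff the ontology is consistent after adding $\top \sqsubseteq \exists s.C$, for a fresh role name $s$.
To make negations atomic, work from the inside out and replace each $\neg D$ by $\neg A$, where $A$ is a fresh name defined by the two new GCIs $A \sqsubseteq D$ and $D \sqsubseteq A$.
\end{proof}

\subsection{Statistical \texorpdfstring{\EL}{EL}}

An ontology of Statistical \EL{} (\SEL) is a finite set of \emph{conditionals} $\cond{C}{D}{k}{l}$, with \EL{} concepts $C,D$ and rationals $0 \le k \le l \le 1$ written in binary.
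Such a conditional holds in $\I$ if
\[
  k \cdot |D^\I| \;\le\; |(C \sqcap D)^\I| \;\le\; l \cdot |D^\I|.
\]
In other words, either $D^\I$ is empty or the proportion of its elements that belong to $C^\I$ lies in $[k,l]$.
Models and consistency are defined as before.
The conditional $\cond{D}{C}{1}{1}$ says exactly that $C \sqsubseteq D$, so we regard \EL{} GCIs as conditionals.

\section{Main result}

\begin{thm}[\cite{Bed21}]\label{thm:main}
Deciding whether an \SEL{} ontology has a (finite) model is \ExpTime-complete.
\end{thm}

We begin with the lower bound and leave the upper bound to Section~\ref{sec:upper}.
Fix an \ELneg{} ontology $\Ont$, and let $N$ be the set of concept names that occur negated in it.
Take fresh concept names $\Yes$ and $\No$, and for each $A \in N$ a fresh concept name $A'$ and a fresh role name $r_A$.
Let $\Ont'$ be the \EL{} ontology obtained from $\Ont$ by writing $A'$ in place of each $\neg A$.
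Then $\Ont$ and $\Ont'$ say the same thing in every interpretation $\J$ such that
\begin{equation}\label{eq:star}\tag{$*$}
  (A')^\J = \Delta^\J \setminus A^\J \quad \text{for all } A \in N.
\end{equation}

To enforce~\eqref{eq:star}, we first split the domain with
\[
  \Ohalf := \{\, \cond{\Yes}{\top}{0.5}{0.5},\ \ \cond{\No}{\top}{0.5}{0.5},\ \ \cond{\Yes}{\No}{0}{0} \,\}.
\]
The first two conditionals give each of $\Yes$ and $\No$ half of the elements, and the third makes them disjoint.
Two disjoint halves of a finite set cover it, so we obtain:

\begin{fact}\label{fact:half}
$\J \models \Ohalf$ iff $\Yes^\J$ and $\No^\J$ partition $\Delta^\J$ into two sets of equal size.
\end{fact}

Next, every element must answer the question ``are you in $A$?'' by pointing to one of the halves along $r_A$.
The ontology $\Oneg$ consists of the following GCIs, for each $A \in N$:
\[
  \top \sqsubseteq \exists r_A.\top, \qquad
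  \exists r_A.\Yes \sqsubseteq A, \qquad
  \exists r_A.\No \sqsubseteq A', \qquad
  A \sqcap A' \sqsubseteq \Yes \sqcap \No.
\]
The reduction outputs $\Ored := \Ont' \cup \Oneg \cup \Ohalf$, which can be computed in polynomial time.

\subsection{Correctness of the reduction}

\begin{lemma}\label{lem:sound}
Every model of $\Ored$ is a model of $\Ont$.
\end{lemma}
\begin{proof}
Let $\J \models \Ored$ and $A \in N$.
By the first GCI for $A$, every element has an $r_A$-successor, and by Fact~\ref{fact:half} that successor is in $\Yes^\J$ or in $\No^\J$.
By the second and third GCIs, every element is therefore in $A^\J$ or in $(A')^\J$.
By the fourth, no element is in both, since $\Yes^\J \cap \No^\J = \emptyset$.
Thus~\eqref{eq:star} holds, and $\J \models \Ont'$ gives $\J \models \Ont$.
\end{proof}

\begin{lemma}\label{lem:complete}
Whenever $\Ont$ has a model, $\Ored$ has one too.
\end{lemma}
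\begin{proof}
Let $\J$ be the disjoint union of two copies of a model of $\Ont$.
No edge joins the copies, so each element satisfies the same concepts as its original, and $\J \models \Ont$.
This remains true however we reinterpret the fresh names.
Let $\Yes^\J$ be the first copy and $\No^\J$ the second, define $(A')^\J$ by~\eqref{eq:star}, and put
\[
  r_A^\J := \big(A^\J \times \Yes^\J\big) \cup \big((A')^\J \times \No^\J\big).
\]
Then $\J \models \Ont'$ by~\eqref{eq:star}, and $\J \models \Ohalf$ by Fact~\ref{fact:half}.
As the copies are disjoint and non-empty, $(\exists r_A.\Yes)^\J = A^\J$ and $(\exists r_A.\No)^\J = (A')^\J$.
These two sets are disjoint and cover the domain, so all four GCIs for $A$ hold.
\end{proof}

The two lemmas and Proposition~\ref{prop:source} give the lower bound in the following form.

\begin{thm}\label{thm:hard}
Consistency in \SEL{} is \ExpTime-hard already for ontologies that consist of \EL{} GCIs and the three fixed conditionals of $\Ohalf$.
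In particular, the numbers $0$, $0.5$ and $1$ suffice for hardness.
\end{thm}

\subsection{The upper bound}\label{sec:upper}

We claim no novelty for this part.
It combines type elimination~\cite{Pra79} with linear inequalities over types~\cite[Section~4]{PP17}, in the manner of~\cite{BE17}.
We use the fact that solvability of a system of linear inequalities over the rationals is decidable in time polynomial in its binary size~\cite{Kha79}.

Let $\Ont$ now be an \SEL{} ontology.
Let $S$ consist of $\top$ and all subconcepts of $C \sqcap D$ (itself included), for the conditionals $\cond{C}{D}{k}{l}$ in $\Ont$.
A \emph{type} is a set $t \subseteq S$ containing $\top$ such that, for every $C \sqcap D \in S$, we have $C \sqcap D \in t$ iff $C, D \in t$.
For types $t,u$ we write $t \to_r u$ if, for every $\exists r.C \in S$, $C \in u$ implies $\exists r.C \in t$.

For a set $T$ of types, the system $L(T)$ has a variable $x_t \ge 0$ for each $t \in T$ and, for each $\cond{C}{D}{k}{l}$ in~$\Ont$, the inequalities
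\[
  k \cdot x(D) \;\le\; x(C \sqcap D) \;\le\; l \cdot x(D),
  \qquad \text{where } x(E) := \sum_{t \in T,\ E \in t} x_t .
\]
A type $t \in T$ is \emph{supported in $T$} if
\begin{itemize}
  \item[(a)] for every $\exists r.C \in t$ there is $u \in T$ with $t \to_r u$ and $C \in u$, and
  \item[(b)] $L(T)$ has a rational solution with $x_t \ge 1$.
\end{itemize}
We call $T$ \emph{stable} if all its members are supported in $T$.

\begin{lemma}\label{lem:types}
$\Ont$ is consistent iff there is a non-empty stable set of types.
\end{lemma}
\begin{proof}
Given $\I \models \Ont$, let $t_d := \{ E \in S \mid d \in E^\I \}$ and $T := \{ t_d \mid d \in \Delta^\I \}$.
Condition~(a) holds because $(d,e) \in r^\I$ implies $t_d \to_r t_e$.
For~(b), let $x_t$ be the number of elements $d$ with $t_d = t$.

Conversely, let $T$ be non-empty and stable.
The system $L(T)$ is homogeneous, so adding up the solutions from~(b) and clearing denominators gives a solution in which every $x_t$ is a positive integer.
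Let $\I$ have $x_t$ elements labelled $t$, for each $t \in T$.
Put an element labelled $t$ into $A^\I$ iff $A \in t$, and give it an $r$-edge to an element labelled $u$ iff $t \to_r u$.
By induction on $E \in S$, an element labelled $t$ is in $E^\I$ iff $E \in t$.
For $\top$, names and conjunctions this follows from the definitions.
For $\exists r.C$, ``if'' follows from~(a), and ``only if'' from the definition of~$\to_r$.
Hence $|E^\I| = x(E)$ for all $E \in S$, and the inequalities of $L(T)$ state that $\I \models \Ont$.
\end{proof}

To decide consistency, start with the set of all types and delete unsupported types one at a time, until the set is stable.
A type supported in $T$ is also supported in every larger set of types, as solutions can be padded with zeros.
So no member of a stable set is ever deleted, and by Lemma~\ref{lem:types} the final set is non-empty iff $\Ont$ is consistent.
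There are at most $2^{|S|}$ rounds, each testing at most $2^{|S|}$ types, and $|S|$ is linear in the size of $\Ont$.
Each test takes exponential time, since (b) asks for a solution to a linear system of exponential size.
The problem is therefore in \ExpTime, which together with Theorem~\ref{thm:hard} proves Theorem~\ref{thm:main}.

\section{Conclusions}

The \ExpTime-hardness of Statistical \EL{} needs counting only once, to divide the domain into two parts.
After that, one fresh role and four \EL{} inclusions define the complement of a concept name.
The fresh roles are the price of the shorter argument, as the reduction in~\cite{Bed21} introduces none.
Since our reduction uses conditionals other than GCIs only through Fact~\ref{fact:half}, it may also be useful for other extensions of \EL{} with global counting constraints.

\end{document}
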